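# Quantifying Apparent Synchrony: The Limit Cost of Aligning N Random Point Processes in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic event synchrony (SES) measures the similarity of $N$ point processes by grouping their events into clusters. Even unrelated processes can be grouped tightly, so one needs to know what the best alignment measures. We answer this question to leading order in the plane, for the copy–delete–perturb model with uniform mother events on a square torus. The side $L$ of the torus and the deletion penalty $\beta$ are both large, with $\beta\le L$ if the model has deletions.

Consider any continuous, even, translation-invariant cluster cost that is homogeneous of degree $p>1$ and vanishes only on coincident points. For fixed $N$, the optimal cost per unit area is $(\kappa\tau^{p/2}+o(1))(\log\ell)^{p/2}$. Here $\ell=\min(\beta,L)$, $\tau$ is an explicit combination of jitter and reliability, and $\kappa$ is the value of a stochastic control problem. The linear programming relaxation obeys the same law.

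For $N=2$ the result also holds for $p=1$. In particular, the normalized cost of the Ajtai–Komlós–Tusnády matching problem converges for every $p\ge1$, on the torus and on the square. For $p=1$ we express the limit through the first zero of the solution of an ordinary differential equation.

*Key words:* stochastic event synchrony, multi-way matching, optimal transport, integrality gap, Bellman function

## 1 Introduction

A similarity measure is hard to interpret without knowing its chance level and its bias. Dauwels, Weber, Vialatte, Musha and Cichocki [1] extended SES [2] to $N$ point processes in the time-frequency plane. They align the events by an integer program, and estimate jitter and reliability from that alignment. They observe that ambiguity between events biases both estimates, and that the linear programming (LP) relaxation is nearly tight. We determine the bias and prove asymptotic tightness when the deletion penalty is large (Theorem 1 and Corollary 1).

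The simplest case is the matching of two independent uniform samples of size $n$ in the unit square, with cost $|x-y|^p$. Ajtai, Komlós and Tusnády [3] found the order $\sqrt{\log n/n}$ of the matching distances. For $p=2$, the constant was predicted by Caracciolo et al. [4] and established by Ambrosio, Stra and Trevisan [5], using linearization and heat-kernel smoothing. For other exponents, the existence of a limit is a long-standing question (see [5, 6]), and we know of no earlier proof. Ambrosio, Vitillaro and Trevisan [7] relate the cost to a nonlinear Poisson equation. Limits are known in dimension three and higher [8], and for a related problem about curves in a Brownian potential [9]. Recent work on several noisy copies of a point set [10] concerns recovery of the true alignment in high dimension.

For $N\ge3$, the exemplar cost of [1] is neither quadratic nor convex, so the linear theory of [4, 5] does not determine its optimum. We therefore treat general homogeneous costs. Two tools are borrowed from other fields: Bellman functions evaluated along the heat flow, from harmonic analysis [11], and scale-by-scale homogenization, from the theory of composites [12].

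Section 2 explains the idea, and Section 3 describes the data. In Section 4 we state and prove the limit law. Section 5 derives what SES reports, and Section 6 treats the classical matching problem.

## 2 Principle

This section is informal, and the proofs do not rely on it.

Take one event per unit area in each process. An alignment defines a displacement field, whose divergence has to cancel the density differences between the processes. In the plane, every octave of length scales adds the same variance to that field. As one zooms in on a point, the field therefore performs a random walk.

Only the divergence is prescribed. At each scale one may add a divergence-free field, chosen in the light of the displacement accumulated at coarser scales. For an isotropic quadratic cost this gains nothing. For other costs it can steer the walk toward cheap displacements. The optimal cost is thus the value of a controlled random walk.

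We make this precise in two steps:

- From any fractional alignment we form the displacement field and smooth it by the heat flow. The average of the value function can hardly increase along this flow, which gives the lower bound.
- From a nearly optimal control we build a displacement field. We turn it into an alignment by $N$ bipartite matchings, which gives the upper bound.

## 3 Statistical Model

Fix $N\ge2$. Let $\mathbb T$ be the square torus of side $L$ and area $n=L^2$. Following the three-step procedure of [1, Section 3], we draw $M$ independent uniform mother events and treat each of them independently:

1. COPY and DELETION: a random set $\mathcal A\subseteq\{1,\dots,N\}$ of processes receives a copy. Its law is fixed and exchangeable, with $P(1\in\mathcal A)>0$.
2. PERTURBATION: each copy is moved by an independent Gaussian vector with mean zero and covariance $\sigma^2I$, where $\sigma\in[1,\infty]$. For $\sigma=\infty$ the copies are independent and uniform.

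We regard the resulting processes $X_1,\dots,X_N$ as counting measures. Lengths are scaled so that each has unit intensity, that is, $n=M\,P(1\in\mathcal A)$. The *reliability* is
$$q=P(2\in\mathcal A\mid1\in\mathcal A).$$
For independent deletions, $q$ is the probability that a copy survives.

Let $H=\{z\in\mathbb R^N:\sum_iz_i=0\}$, and let $\Pi$ be the orthogonal projection onto $H$. The differences between the processes form the $H$-valued measure
$$\xi=\Pi(X_1,\dots,X_N).$$
Cluster shapes belong to $\mathcal E=H\otimes\mathbb R^2=\{u\in(\mathbb R^2)^N:\sum_iu_i=0\}$.

We write $\langle f\rangle$ for the average of $f$ over $\mathbb T$, and $G_r$ for the Gaussian kernel with covariance $r^2I$. For a symmetric matrix $A$ we put $A[u]=u\cdot Au$. A kernel $K$ on $\mathbb T$ has Fourier coefficients $\hat K(k)$, $k\in(2\pi/L)\mathbb Z^2$, normalized so that
$$\|K\|_{L^2}^2=n^{-1}\sum_k|\hat K(k)|^2,\qquad \|K\|_{L^\infty}\le n^{-1}\sum_k|\hat K(k)|.$$
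The $L^m$ norm of a random variable is denoted by $\|\cdot\|_m$.

**Lemma 1.** *For real, possibly matrix-valued kernels, the following hold.*

*(i) For $m\ge2$, we have $\|K*(X_i-1)(x)\|_m\le C_m(\|K\|_{L^2}+\|K\|_{L^\infty})$. The same bound holds for $K*\xi$.*

*(ii) With $S(k)=1-qe^{-\sigma^2|k|^2}$ and $S(0)=1-q$,*
$$E\big[(K*\xi)(x)\,(K'*\xi)(x)^T\big]=n^{-1}\sum_kS(k)\hat K(k)\hat K'(k)^*.\tag{1}$$

*(iii) Take finitely many sequences of kernels that are bounded in $L^2$ and tend to zero in $L^\infty$. If their covariances (1) converge, then the variables $K*\xi(x)$ converge jointly, with all moments, to a centered Gaussian vector.*

*Proof.* Each variable is a sum of $M$ independent centered terms. The terms are bounded by $C\|K\|_{L^\infty}$, and their total variance is at most $C\|K\|_{L^2}^2$. Rosenthal's inequality gives (i), and Lindeberg's theorem together with (i) gives (iii).

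For (ii), distinct frequencies are uncorrelated by stationarity. At frequency $k$, the contribution of one mother event has second-moment matrix
$$P(1\in\mathcal A)\big(S(k)I+(1-S(k))\mathbf 1\mathbf 1^T\big).$$
The projection $\Pi$ removes the last term. ∎

## 4 Optimal Alignment

### 4.1 Integer Program

A *cost of degree* $p\ge1$ is a continuous function $c:(\mathbb R^2)^N\to[0,\infty)$ such that:

- $c$ is unchanged by a common translation of its $N$ arguments;
- $c(\lambda u)=|\lambda|^pc(u)$ for all real $\lambda$;
- $c(u)=0$ only if $u_1=\dots=u_N$.

We denote its convex envelope by $\bar c$. On $\mathcal E$, both functions are comparable to $|u|^p$.

A *cluster* is a nonempty set of events, with at most one from each process. A complete cluster has $N$ events and costs $c(x_1,\dots,x_N)$, minimized over lifts of its points to $\mathbb R^2$. A cluster of $m<N$ events costs $\beta(N-m)$, plus an arbitrary nonnegative term that vanishes for $m=1$. We allow $\beta=\infty$.

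Let $\mathrm{OPT}$ be the least total cost of a partition of the events into clusters. A *fractional alignment* gives each cluster $\mathcal C$ a weight $w_{\mathcal C}\ge0$, so that the weights of the clusters containing any one event sum to one. Let $\mathrm{LP}\le\mathrm{OPT}$ be the least cost of a fractional alignment.

### 4.2 Limit Law

We consider sequences of instances in which
$$\ell=\min(\beta,L)\to\infty,\qquad\frac{\log\sigma}{\log\ell}\to a\in[0,\infty],\qquad\beta\le L\ \text{ unless there are no deletions.}\tag{2}$$
Put $t=\log\ell$. At length scale $\ell^v$, the spectrum $S$ tends to $s(v)$, where $s(v)=1$ for $v<a$ and $s(v)=1-q$ for $v>a$. Define
$$\tau=\int_0^1s(v)\,dv=1-q+q\min(a,1).\tag{3}$$

A *control* is a continuous even map $b$ from the unit circle to the linear operators on $H$. For a unit vector $e$, let $P_ez=z\otimes e$ and $M_e^b=P_e+P_{e^\perp}b(e)$. These are maps from $H$ to $\mathcal E$. Let $de$ be the uniform probability measure on the circle, let $B$ be an $H$-valued white noise based on $de$, and set
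$$Z_b=(2\pi)^{-1/2}\int M_e^b\,B(de).$$
The vectors $Z_b\in\mathcal E$ are jointly Gaussian, centered, and affine in $b$. Define
$$T_\theta f(u)=\inf_bE f(u+\sqrt\theta Z_b),\qquad V(\theta,\cdot)=\inf T_{\theta_1}\cdots T_{\theta_K}\bar c,\qquad\kappa(c)=V(1,0),\tag{4}$$
where the second infimum is over all finite partitions $\theta=\theta_1+\dots+\theta_K$.

The Bellman equation associated with (4) is $\partial_\theta V=F(D^2V)$, with
$$F(A)=\inf_b\tfrac12E\,A[Z_b].$$
The function $F$ is increasing in $A$. As $b(e)$ varies, $M_e^b$ ranges over the right inverses of $P_e^T$. For positive definite $A$, the best right inverse is $A^{-1}P_eQ_e$, where $Q_e=(P_e^TA^{-1}P_e)^{-1}$. Hence
$$F(A)=\frac1{4\pi}\int\operatorname{tr}Q_e\,de.\tag{5}$$

**Theorem 1.** *Let $c$ be a cost of degree $p$, where either $p>1$, or $p=1$ and $N=2$. Under (2),*
$$\frac{\mathrm{OPT}}{n\,t^{p/2}}\to\kappa(c)\,\tau^{p/2}\quad\text{and}\quad\frac{\mathrm{LP}}{n\,t^{p/2}}\to\kappa(c)\,\tau^{p/2}\qquad\text{in }L^1.$$
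*In any optimal alignment, the incomplete clusters contribute $o(nt^{p/2})$ in probability.*

The proof needs no regularity theory for the Bellman equation. The following approximation suffices.

**Lemma 2.** *We have $V(\theta,0)=\kappa(c)\theta^{p/2}$. For each $\varepsilon>0$ there is a smooth function $W$ on $[0,1]\times\mathcal E$, even and convex in $u$ and with bounded first derivatives, such that*
$$\partial_\theta W\le F(D^2W),\qquad W(0,\cdot)\le\bar c+\varepsilon,\qquad W(\theta,\cdot)\ge\kappa(c)\theta^{p/2}-\varepsilon.$$

*Proof.* If $f$ is convex, then $Ef(u+\sqrt\theta Z_b)$ is jointly convex in $(u,b)$. Thus $T_\theta f$ is convex, and $T_\theta f\ge f$ by Jensen's inequality. Using the same control twice shows that $T_\theta T_{\theta'}\le T_{\theta+\theta'}$.

The functions in (4) therefore decrease when the partition is refined. It follows that $V(\theta,\cdot)$ is even and convex, and is the pointwise limit of a decreasing sequence of such functions. By monotone convergence,
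$$V(\theta+\theta',u)\le E\,V(\theta,u+\sqrt{\theta'}Z_b)\qquad\text{for every }b.\tag{6}$$
Moreover, for $\lambda>0$,
$$V(\lambda^2\theta,\lambda u)=\lambda^pV(\theta,u),\qquad\bar c(u)\le V(\theta,u)\le E\,\bar c(u+\sqrt\theta Z_0).\tag{7}$$
This proves the first claim. It also shows that $V$ is jointly continuous, and that $V/\bar c\to1$ as $|u|\to\infty$, uniformly for $\theta\le2$.

For small $\delta>0$, let $W_1=\max((1-\delta)V,\bar c)$. Both entries satisfy (6), so $W_1$ does too. Letting $\theta'\to0$ gives
$$\partial_\theta W_1\le\tfrac12E\,D^2W_1[Z_b]\tag{8}$$
in distributions, for each $b$. For $\theta\le2$, we have $W_1=\bar c$ outside a ball of some radius $\rho$.

Let $\tilde c\le\bar c$ be the supremum of the supporting affine functions of $\bar c$ at the points $|u|\le\rho+1$. Set $W_2=W_1-\bar c+\tilde c$. Then $W_2=W_1$ for $|u|<\rho+1$, and $W_2=\tilde c$ for $|u|>\rho$. Convexity and (8) are local properties, so $W_2$ has both. It is also even, uniformly continuous, and uniformly Lipschitz in $u$.

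Mollify $W_2$, forward in $\theta$ and symmetrically in $u$. This preserves the linear inequalities (8), and the infimum over $b$ gives $\partial_\theta W\le F(D^2W)$. An even convex function is smallest at zero. The other two bounds therefore hold if $\delta$ and the mollification radius are small. ∎

### 4.3 Lower Bound

We first bound the energy that a displacement field must carry at one scale. The estimate is uniform over all weights $w$, because the weights will depend on the alignment.

Let $J$ be an $\mathcal E$-valued measure with $\operatorname{div}J=-\xi+\nu$, and let $|\nu|$ be the total variation of $\nu$. For $r=\ell^v$, put
$$B_j=r\,\partial_j(G_r*J)\quad(j=1,2),\qquad A[B]=A[B_1]+A[B_2].$$

**Lemma 3.** *Fix a positive definite $A$ and $\eta>0$. There are a constant $C$ and random variables $\Omega_v\ge0$, depending only on the data, with $\limsup\int_0^1E\,\Omega_v\,dv\le\eta$, such that*
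$$\big\langle w\,(A[B]-s(v)F(A))\big\rangle\ge-\Omega_v-C\big\langle r|\nabla w|(1+|B|)\big\rangle-Cr|\nu|/n\tag{9}$$
*for all $v\in(0,1)\setminus\{a\}$, all such $J$, and all smooth $w:\mathbb T\to[0,1]$.*

*Proof.* Take a smooth radial cutoff $0\le\vartheta\le1$ with compact support in $\mathbb R^2\setminus\{0\}$. With $e=k/|k|$, define
$$\hat f_j(k)=\vartheta(k)\,ik_j|k|^{-2}e^{-|k|^2/2}Q_e.$$
Let $\varphi_j$ be the result of applying the Fourier multiplier $r\hat f_j(rk)$ to $\xi$. Put
$$\zeta_j=r^2\partial_jG_r*\xi,\qquad Y=\sum_j\big(2\varphi_j\cdot\zeta_j-A^{-1}[r\nabla\varphi_j]\big).$$

The kernels of $\varphi_j$, $r\nabla\varphi_j$ and $\zeta_j$ are $O(1)$ in $L^2$ and $O(1/r)$ in $L^\infty$. By Lemma 1, these fields have bounded moments, uniformly in $v$. For fixed $v$, their values at $0$ and $ry$ have a joint Gaussian limit. The sums (1) are Riemann sums, and they give
$$EY\to s(v)\int(2\vartheta-\vartheta^2)e^{-|k|^2}\operatorname{tr}Q_e\,\frac{dk}{(2\pi)^2}.$$
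By (5), we can choose $\vartheta$ to make this limit arbitrarily close to $s(v)F(A)$.

The limiting covariance of $Y(0)$ and $Y(ry)$ tends to zero as $|y|\to\infty$, by Wick's formula and the Riemann–Lebesgue lemma. Since
$$\operatorname{Var}(G_{\Lambda r}*Y)=\int\operatorname{Cov}(Y(0),Y(ry))\,G_{\sqrt2\Lambda}(y)\,dy,$$
the limit of this variance is arbitrarily small for large $\Lambda$.

Next we truncate. Let $\Gamma:H\to H$ be smooth, bounded and $1$-Lipschitz, and equal to the identity on a large ball. Let $Y'$ be $Y$ with $\varphi_j$ replaced by $\Gamma(\varphi_j)$. Let $Y''$ be $Y$ clipped to $[-\Lambda,\Lambda]$. Set
$$\Omega_v=\langle|Y'-Y''|\rangle+\langle|G_{\Lambda r}*Y''-s(v)F(A)|\rangle.$$
The moment bounds make $E|Y-Y'|$ and $E|Y-Y''|$ uniformly small. As $s$ takes at most two values, one choice of $\vartheta,\Gamma,\Lambda$ gives $\limsup E\,\Omega_v\le\eta$ for every $v\ne a$. These expectations are uniformly bounded, so the integrated bound follows.

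Finally, we have pointwise
$$A[B_j]\ge2B_j\cdot r\nabla\Gamma(\varphi_j)-A^{-1}[r\nabla\Gamma(\varphi_j)].$$
Multiply by $w$ and integrate by parts, using $r\operatorname{div}B_j=-\zeta_j+r^2\partial_jG_r*\nu$. Since $\Gamma$ is bounded,
$$\langle wA[B]\rangle\ge\langle wY'\rangle-C\langle r|\nabla w||B|\rangle-Cr|\nu|/n.$$
Also,
$$|\langle w(Y''-G_{\Lambda r}*Y'')\rangle|\le\Lambda\langle|w-G_{\Lambda r}*w|\rangle\le C\langle r|\nabla w|\rangle.$$
These two estimates give (9). ∎

**Proposition 1.** *Under the assumptions of Theorem 1, fix $C_0<\infty$ and $\varepsilon_0>0$. With probability tending to one, every fractional alignment of total cost at most $C_0nt^{p/2}$ spends at least $(\kappa(c)\tau^{p/2}-\varepsilon_0)nt^{p/2}$ on complete clusters.*

*Proof.* Fix a small $\varepsilon>0$, and take $W$ from Lemma 2. Denote the cost of the complete clusters by $\mathcal K\,nt^{p/2}$. We work on the event that $X_1$ has at most $2n$ points, whose probability tends to one. All estimates are uniform over the alignments in question.

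*Step 1: the displacement field.* Write the optimal lift of a complete cluster as $x_i=\bar x+u_i$, with $u\in\mathcal E$. The vector measure $u_i\int_0^1\delta_{\bar x+yu_i}\,dy$ has divergence $\delta_{\bar x}-\delta_{x_i}$. Apply $\Pi$ to these $N$ measures, and sum over the complete clusters with their weights. This gives $J$ with
$$\operatorname{div}J=-\xi+\nu,\qquad|\nu|\le Cnt^{p/2}/\beta,\qquad|J|\le C\sum w_{\mathcal C}|u_{\mathcal C}|\le Cn\sqrt t.\tag{10}$$
Here $\nu$ comes from the incomplete clusters, and the last bound is Hölder's inequality.

Put $U_v=G_{\ell^v}*J/\sqrt t$, so that $\langle|U_v|\rangle\le C$. We claim that
$$\langle W(0,U_\varepsilon)\rangle\le\mathcal K+\varepsilon+o_P(1).\tag{11}$$

If $N=2$, each cluster contributes to $J$ its shape $u$ times a probability measure on a segment. If in addition $p=1$, then $\bar c$ is sublinear. Hence $\langle\bar c(U_\varepsilon)\rangle\le\mathcal K$, which gives (11).

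For $p>1$, let $r=\ell^\varepsilon$, and move each contribution to the cluster's event in $X_1$:
$$\tilde U=t^{-1/2}\sum w_{\mathcal C}\,u_{\mathcal C}\,G_r(\cdot-x_{\mathcal C,1}).$$
With $p_*=\min(p,2)$,
$$\langle|U_\varepsilon-\tilde U|\rangle\le\frac C{n\sqrt t}\sum w_{\mathcal C}|u_{\mathcal C}|\min(1,|u_{\mathcal C}|/r)\le C(\sqrt t/r)^{p_*-1}\to0.$$
Let $\mu=\max(1,G_r*X_1)$. The weights $w_{\mathcal C}G_r(\cdot-x_{\mathcal C,1})/\mu$ sum to at most one, and $\bar c(0)=0$. Jensen's inequality gives $\langle\bar c(\tilde U/\mu)\rangle\le\mathcal K$. By Hölder's inequality and Lemma 1,
$$\langle|\tilde U-\tilde U/\mu|\rangle\le C\langle\mu-1\rangle^{1-1/p}=o_P(1).$$
Since $W$ is Lipschitz, (11) follows.

*Step 2: the heat flow.* With $r=\ell^v$ we have $\partial_vU_v=t\,r^2\Delta U_v$. For any smooth $\Psi$, integration by parts gives
$$\frac d{dv}\langle\Psi(U_v)\rangle=-\langle D^2\Psi(U_v)[B]\rangle.\tag{12}$$
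The function $\Psi(u)=\sqrt{1+|u|^2}$ has Hessian at least $(1+|u|^2)^{-3/2}I$. Therefore, for every $\rho$,
$$\int_\varepsilon^{1-\varepsilon}\big\langle|B|^2\,1_{\{|U_v|\le\rho+1\}}\big\rangle\,dv\le C_\rho.\tag{13}$$
Now put $\theta(v)=\int_\varepsilon^vs$ and apply (12) to $W$:
$$\langle W(0,U_\varepsilon)\rangle-\langle W(\theta(1-\varepsilon),U_{1-\varepsilon})\rangle=\int_\varepsilon^{1-\varepsilon}\big\langle D^2W[B]-s(v)\,\partial_\theta W\big\rangle\,dv.\tag{14}$$

*Step 3: freezing the Hessian.* Choose $\rho$ so large that the bound $\langle|U_v|\rangle\le C$ implies
$$\sup|\partial_\theta W|\;\langle1_{\{|U_v|>\rho\}}\rangle\le\varepsilon.$$
Then choose $\delta>0$ with $\delta C_\rho\le\varepsilon$.

Take finitely many smooth functions $\chi_m(\theta,u)\ge0$, supported in $|u|\le\rho+1$, whose sum is at most one and equals one for $|u|\le\rho$. If their supports are small enough, there are positive definite matrices $A_m$ with
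$$D^2W\le A_m\le D^2W+\delta I\quad\text{on the support of }\chi_m.$$
On that support, $\partial_\theta W\le F(D^2W)\le F(A_m)$. Put $w_m=\chi_m(\theta(v),U_v)$. The right side of (14) is then at least
$$\sum_m\int_\varepsilon^{1-\varepsilon}\big\langle w_m(A_m[B]-s(v)F(A_m))\big\rangle\,dv-2\varepsilon.$$

We apply Lemma 3 to each term. Its three errors are bounded as follows:

- We have $r|\nabla w_m|\le Ct^{-1/2}|B|\,1_{\{|U_v|\le\rho+1\}}$. By (13), the gradient errors integrate to $O(t^{-1/2})$.
- Since $r\le\ell^{1-\varepsilon}$ and $\beta\ge\ell$, (10) gives $r|\nu|/n\to0$.
- We may choose $\eta$ after the matrices $A_m$. By Markov's inequality, the integrated variables $\Omega_v$ sum to at most $\varepsilon$, except with arbitrarily small limiting probability.

Combining these bounds with (11) and Lemma 2, we obtain
$$\mathcal K\ge\kappa(c)\,\theta(1-\varepsilon)^{p/2}-5\varepsilon-o_P(1).$$
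As $\theta(1-\varepsilon)\to\tau$ when $\varepsilon\to0$, the proposition follows. ∎

### 4.4 Upper Bound

**Proposition 2.** *For every cost of degree $p\ge1$, under (2),*
$$\limsup\frac{E\,\mathrm{OPT}}{nt^{p/2}}\le\kappa(c)\tau^{p/2}.$$

*Proof.* Fix $\varepsilon>0$.

*Step 1: a finite strategy.* Choose a partition $\tau=\theta_1+\dots+\theta_K$ that attains $V(\tau,0)$ to within $\varepsilon/2$. If $\tau=0$, take $K=1$. We construct finitely many controls $b_m$ and Lipschitz partitions of unity $(\chi_{h,m})_m$ on $\mathcal E$ such that the chain
$$u^{(0)}=0,\qquad u^{(h)}=u^{(h-1)}+\sqrt{\theta_h}\sum_m\chi_{h,m}(u^{(h-1)})\,Z^{(h)}_{b_m}\tag{15}$$
satisfies $E\,\bar c(u^{(K)})\le V(\tau,0)+\varepsilon$. Here the $Z^{(h)}$ are independent copies of the family $(Z_b)$.

Let $f_h=T_{\theta_{h+1}}\cdots T_{\theta_K}\bar c$, and proceed forward in $h$. At each point $u$, some control satisfies
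$$Ef_h(u+\sqrt{\theta_h}Z_b)<f_{h-1}(u)+\varepsilon/(4K).$$
By continuity, it does so on a neighborhood of $u$. Cover a large closed ball by finitely many such neighborhoods, use $b=0$ on its complement, and take a subordinate partition of unity.

The function $f_h$ is convex with growth of order $p$, and $u^{(h-1)}$ has all moments. For a large enough ball we thus get $Ef_h(u^{(h)})\le Ef_{h-1}(u^{(h-1)})+\varepsilon/(2K)$, as required.

*Step 2: a displacement field.* Choose $1=v_0>\dots>v_K=0$ with $\int_{v_h}^{v_{h-1}}s=\theta_h$. Put $r_h=\ell^{v_h}$ for $h<K$, and $r_K=R=t^2$. Let $\xi_h$ be the part of $G_1*\xi$ with frequencies $1/r_{h-1}<|k|\le1/r_h$. With $e=k/|k|$, define
$$\hat g_h=i|k|^{-1}P_e\hat\xi_h,\qquad\hat\psi_{h,m}=|k|^{-2}b_m(e)\hat\xi_h,\qquad J_{h,m}=g_h+\nabla^\perp\psi_{h,m}.$$
Then $\operatorname{div}g_h=-\xi_h$ and $\hat J_{h,m}=i|k|^{-1}M_e^{b_m}\hat\xi_h$.

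For random fields, the notation $O(\cdot)$ will mean a bound in every fixed moment norm, uniformly in $x$. Lemma 1 gives
$$J_{h,m}=O(\sqrt t),\qquad\nabla J_{h,m}=O(1/r_h),\qquad\psi_{h,m}=O(r_{h-1}).$$
In (1), the sum over each dyadic shell is a Riemann sum for the measure $dk/(2\pi|k|)^2=(2\pi)^{-1}de\,d\log|k|$. Distinct bands are uncorrelated. By Lemma 1(iii), the vectors $J_{h,m}(x)/\sqrt t$ therefore converge jointly to $\sqrt{\theta_h}Z^{(h)}_{b_m}$.

We now run (15) at every point of the torus:
$$U^{(0)}=0,\qquad U^{(h)}=U^{(h-1)}+t^{-1/2}\sum_m\chi_{h,m}(U^{(h-1)})\,J_{h,m}.$$
Continuous mapping and the moment bounds give
$$\lim E\langle\bar c(U^{(K)})\rangle\le V(\tau,0)+\varepsilon.\tag{16}$$
By induction, $\nabla U^{(h)}=O(1/(\sqrt t\,r_h))$. Furthermore,
$$\sum_m\chi_{h,m}J_{h,m}=g_h+\nabla^\perp\Big(\sum_m\chi_{h,m}\psi_{h,m}\Big)-\sum_m\psi_{h,m}\otimes\nabla^\perp\big(\chi_{h,m}(U^{(h-1)})\big).$$
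The middle term is divergence-free, and the last term is $O(t^{-1/2})$.

The fluctuations common to all processes remain to be included. Let $\bar g$ be the gradient field whose negative divergence is the part of $G_1*N^{-1}\sum_iX_i$ with $1/\ell<|k|\le1/R$. Put $U_i=U_i^{(K)}+\bar g/\sqrt t$. Then $\bar c(U)=\bar c(U^{(K)})$, $U=O(1)$ and $\nabla U=O(1/R)$.

The frequencies $|k|>1/R$ of $G_1*X_i$ form the divergence of a gradient field of size $O(\sqrt{\log R})$. Altogether,
$$G_1*X_i=1+\phi_i-\operatorname{div}\big(\sqrt t\,U_i+O(\sqrt{\log t})\big),\tag{17}$$
where $\phi_i$ is the part of $G_1*X_i-1$ with $|k|\le1/\ell$. If $\beta\le L$, Lemma 1 gives $\beta E|\phi_i|\le C$. Otherwise there are no deletions, and $\phi_i=0$.

*Step 3: finitely many cluster shapes.* Choose $\rho$ so that $\|(|U|-\rho)_+\|_p\le\varepsilon$ along the whole sequence. There are finitely many $u^\alpha\in(\mathbb R^2)^N$ and a Lipschitz partition of unity $(\lambda_\alpha)$ such that, for all $u$,
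$$\Big|u-\sum_\alpha\lambda_\alpha(u)u^\alpha\Big|\le\varepsilon+(|u|-\rho)_+,\qquad\sum_\alpha\lambda_\alpha(u)c(u^\alpha)\le\bar c(u)+\varepsilon.\tag{18}$$
To see this, write each point of a fine net of the ball $|u|\le\rho$ as a convex combination that nearly attains $\bar c$. Interpolate by a partition of unity, and extend by radial projection onto the ball.

Let $\omega_\alpha=G_t*\lambda_\alpha(U)$. These weights sum to one and satisfy $|\nabla\omega_\alpha|\le C/t$ deterministically. Also, $\omega_\alpha-\lambda_\alpha(U)=O(t/R)$. If clusters of shape $\sqrt t\,u^\alpha$ are placed with density $\omega_\alpha$, their $i$-th points have density
$$\mu_i(x)=\sum_\alpha\omega_\alpha(x-\sqrt t\,u_i^\alpha)=1-\operatorname{div}\sum_\alpha\sqrt t\,u_i^\alpha\int_0^1\omega_\alpha(x-y\sqrt t\,u_i^\alpha)\,dy.$$
For large $t$ we have $\mu_i\ge1/2$ everywhere. By (17) and (18),
$$G_1*X_i-\mu_i=\phi_i-\operatorname{div}\Phi_i,\qquad\|\Phi_i(x)\|_p\le3\varepsilon\sqrt t.\tag{19}$$

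*Step 4: rounding.* In the manner of [14], we add to $\mathbb T$ a reservoir point at distance $\beta^{1/p}$ from all other points, and cap distances at $2\beta^{1/p}$. We bring all measures below to a common integer mass by adding mass at the reservoir. Let $D$ be the resulting unnormalized $p$-Wasserstein distance. For $\beta=\infty$ no reservoir is needed.

We use the following transport inequality [13]. If densities $m_0\ge1/2$ and $m_1\ge0$ satisfy $m_1-m_0=-\operatorname{div}\Phi$, then
$$D(m_0,m_1)\le2p\,\|\Phi\|_{L^p}.$$
Indeed, the path $(1-y)m_0+ym_1$ has Wasserstein speed at most $((1-y)/2)^{1/p-1}\|\Phi\|_{L^p}$.

Apply this to $\mu_i+\phi_i^+$ and $G_1*X_i+\phi_i^-$. Adding $\phi_i^\pm$ and smoothing by $G_1$ have expected transport cost $O(n)$. By (19) and the triangle inequality,
$$E\,D(\mu_i,X_i)^p\le(C_p\varepsilon^p+o(1))\,nt^{p/2},\tag{20}$$
where $C_p$ depends only on $p$.

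Cut $\mathbb T$ into rectangles with sides of order $t^{1/4}$, all but at most one having integer area. In each rectangle, round the masses $\int\omega_\alpha$ up or down, preserving the integer part of their sum. Place that many *reference points* $z$ with label $\alpha$ in the rectangle. A fractional remainder occurs only if there are deletions, and then costs at most $\beta\le L$.

Let $\tilde X_i=\sum_z\delta_{z+\sqrt t\,u_i^{\alpha(z)}}$. Rounding moves mass by $O(t^{1/4})$ and changes the labels of a fraction $O(t^{-1/2})$ of it. Hence (20) also holds with $\tilde X_i$ in place of $\mu_i$. By (16) and (18),
$$E\sum_zc(\sqrt t\,u^{\alpha(z)})\le(V(\tau,0)+2\varepsilon+o(1))\,nt^{p/2}.$$

Both $\tilde X_i$ and $X_i$ are counting measures, so by Birkhoff's theorem $D(\tilde X_i,X_i)$ is attained by a matching. Discard the pairs that join a point to the reservoir or have capped length; each of them costs at least $\beta$. A reference point that remains matched for all $i$ defines a complete cluster. Make all other events singletons. Their total penalty is at most $N^2\sum_iD(\tilde X_i,X_i)^p$.

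For each $\delta>0$, continuity, homogeneity and positivity of $c$ give
$$c(u+u')\le(1+\delta)c(u)+C_\delta|u'|^p.$$
Consequently,
$$\limsup\frac{E\,\mathrm{OPT}}{nt^{p/2}}\le(1+\delta)(V(\tau,0)+2\varepsilon)+C'_\delta\,\varepsilon^p,$$
where $C'_\delta$ does not depend on $\varepsilon$. Let $\varepsilon\to0$, and then $\delta\to0$. ∎

*Proof of Theorem 1.* Proposition 1 bounds the normalized value of $\mathrm{LP}$ from below in probability. Proposition 2 bounds the normalized mean of $\mathrm{OPT}$ from above by the same constant. As $0\le\mathrm{LP}\le\mathrm{OPT}$, both converge in $L^1$. Proposition 1 counts only complete clusters, which gives the last assertion. ∎

## 5 Analysis of Surrogate Data

We now apply the alignment step of SES to data drawn from the model of Section 3. Consider the program (17)–(19) of [1], with zero offsets and isotropic working variance $s_0$. Denote its exemplar and deletion costs by $\alpha_0$ and $\beta_0$.

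The number of deletions equals $N$ times the number of clusters, minus the number of events. After subtracting a constant and multiplying by $2s_0$, the program is therefore that of Section 4.1, with
$$c_{\rm ex}(u)=\min_j\sum_i|u_i-u_j|^2,\qquad\beta=2s_0\Big(\beta_0+\frac{\alpha_0-\log2\pi s_0}N\Big).$$
We measure the integrality gap in this normalization. Let $\hat s$ be the mean of the sample variances in time and frequency, (35) and (36) of [1], at an optimal alignment. Put $\kappa_N=\kappa(c_{\rm ex})$.

**Corollary 1.** *Assume (2) and $\tau>0$. Then, in probability:*

- *the ratio of the integer optimum to the value of its LP relaxation tends to one;*
- *the fraction of events in incomplete clusters is $o(\log\ell/\beta)$;*
- *the reported jitter satisfies*
$$\frac{\hat s}{\log\ell}\to\frac{\kappa_N}{2(N-1)}\,\big(1-q+q\min(a,1)\big).\tag{21}$$

*Moreover,*
$$N-1\le2\pi\kappa_N\le N-1+\min\Big(1,\frac{10}{N-1}\Big).\tag{22}$$

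*Proof.* A feasible point of the relaxation in [1] yields a fractional alignment of no greater cost. Indeed, for each exemplar we can choose its partners in the other processes independently, with probabilities proportional to the assignment and deletion variables. The value of the relaxation thus lies between $\mathrm{LP}$ and $\mathrm{OPT}$. Given (22), the three assertions follow from Theorem 1, since the number of noisy copies is $(N-1+o_P(1))n$.

For the cost $|u|^2$ on $\mathcal E$, the control $b=0$ is optimal, and $\kappa=(N-1)/(2\pi)$. Since $c_{\rm ex}\ge|u|^2$ on $\mathcal E$, the lower bound in (22) follows.

For the upper bounds, pick $j$ uniformly, replace $u_j$ by zero, and multiply the other $u_i$ by $N/(N-1)$. The result has mean $u$, so
$$\bar c_{\rm ex}(u)\le\frac N{N-1}|u|^2.$$
Alternatively, fix $j\ne j'$. Replace one of $u_j,u_{j'}$, chosen at random, by zero, and double the other. This gives
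$$\bar c_{\rm ex}(u)\le|u|^2+|u_j|^2+|u_{j'}|^2.$$

Now use (7). The vector $\sqrt{2\pi}Z_0$ is distributed as $(y_i-\bar y)_i$, where the $y_i$ are independent planar Gaussians and $|y_i|^2$ is exponential with mean one. Choose $j,j'$ with the two smallest values of $|y_i|$. The two extra terms then have total mean at most
$$2\Big(\frac2N+\frac1{N-1}\Big)+\frac4N\le\frac{10}{N-1}.\qquad∎$$

Formula (21) has three consequences in this regime:

- The reported jitter depends on the true jitter only through its logarithm.
- Deletions are reported as jitter. If $\sigma$ is bounded, $\hat s$ measures $1-q$.
- If $\sigma\ge\ell$, the reported jitter equals its chance level to leading order, even for perfectly reliable processes.

## 6 Application: Matching Two Random Samples

For $N=2$ we identify $\mathcal E$ with $\mathbb R^2$. The average of $1/(e\cdot A^{-1}e)$ over the circle is $\sqrt{\det A}$. By (5), the Bellman equation becomes
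$$\partial_\theta V=\frac1{4\pi}\sqrt{\det D^2V}.\tag{23}$$
This expression for $F$ extends to singular $A\ge0$, because $F(A)=\inf_{\delta>0}F(A+\delta I)$. Let $\gamma_p$ be the value $V(1,0)$ in (4) for the terminal cost $|u|^p$ on $\mathbb R^2$.

**Theorem 2.** *Let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent and uniform on the unit torus or on the unit square. For every $p\ge1$,*
$$\Big(\frac n{\log n}\Big)^{p/2}\min_\pi\frac1n\sum_i|x_i-y_{\pi(i)}|^p\to\gamma_p\qquad\text{in }L^1,$$
*where $\pi$ ranges over permutations. Furthermore,*
$$\gamma_1=\frac1{x_0\sqrt{2\pi}},$$
*where $x_0$ is the first zero of the decreasing solution of*
$$g^2g'g''=x,\qquad g(0)=1,\qquad g'(0)=0.\tag{24}$$

*Proof. The torus.* Rescale by $L=\sqrt n$, and apply Theorem 1 with $\sigma=\beta=\infty$ and no deletions. Here $|u_1-u_2|=\sqrt2\,|u|$ and $2\log L=\log n$, which gives the stated normalization.

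*The square.* Torus distances do not exceed Euclidean distances, so the lower bound carries over. For the upper bound, reflect both samples from $[0,L]^2$ into the torus of side $2L$. A matching of the reflected samples folds back to a transport plan between four copies of each original sample, and folding increases no distance. By Birkhoff's theorem, it suffices to prove Proposition 2 for the reflected data.

These data are still sums of independent contributions with boundedly many points, so parts (i) and (iii) of Lemma 1 hold. The covariance (1) acquires one extra term for each of the three nontrivial sign changes $\mathsf r$ of the coordinates:
$$(2L)^{-2}\sum_k\hat K(k)\hat K'(\mathsf rk)^*\,e^{i(k-\mathsf rk)\cdot x}.$$
For the kernels of $J_{h,m}$, the summand at $k=\pi j/L$, including the prefactor, is $O(|j|^{-2})$. If $\mathsf r$ changes only the first sign, summing over $j_2$ gives Fourier coefficients in $x$ of size $O(1/(1+|j_1|))$. The second sign is symmetric. If $\mathsf r$ changes both, the coefficients are $O(|j|^{-2})$.

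All extra terms thus have bounded mean square in $x$. They are $o(t)$ outside a set of vanishing relative area, so (16) remains valid. The other steps use only moment bounds and are unchanged.

*The differential equation.* Equation (24) is equivalent to
$$g'(x)=-\Big(\int_0^x2y\,g(y)^{-2}dy\Big)^{1/2}.$$
For $\tilde g(z)=g(\sqrt z)$ this reads $\tilde g'(z)=-\frac12\big(\int_0^1\tilde g(yz)^{-2}dy\big)^{1/2}$. Picard iteration gives a unique solution, analytic near $z=0$, which continues as long as it is positive.

Since $g'\le-x$, the solution reaches zero at some $x_0\le\sqrt2$. Also $g''<0$. We have $g'\to-\infty$ at $x_0$, because a bounded derivative would make $\int g^{-2}$ diverge. From $(|g'|^3)'=3x(1/g)'$ we get $|g'|^3\le3x_0/g$, and hence $g''\to-\infty$ as well.

Put $\gamma=1/(x_0\sqrt{2\pi})$ and $\varphi(y)=\gamma g(x_0|y|)$ on the unit disc. Then $\varphi^2\det D^2\varphi=1/(4\pi^2)$. Define
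$$W(\theta,u)=\max_{|y|\le1}\big(u\cdot y+\sqrt\theta\,\varphi(y)\big).$$
For $\theta>0$ the maximizer is unique and interior. At that point,
$$\partial_\theta W=\frac{\varphi}{2\sqrt\theta},\qquad D^2W=(-\sqrt\theta\,D^2\varphi)^{-1}.$$
Thus $W$ solves (23). On each interval $\varepsilon\le\theta\le2$, both derivatives are continuous and vanish as $|u|\to\infty$. They are therefore bounded and uniformly continuous. Finally,
$$|u|\le W(\varepsilon,u)\le|u|+\gamma\sqrt\varepsilon.\tag{25}$$

*Verification.* For a constant control, Itô's formula and (23) give $EW(\theta,u+\sqrt hZ_b)\ge W(\theta+h,u)$. Hence $T_hW(\theta,\cdot)\ge W(\theta+h,\cdot)$. With (25), this yields $\gamma_1+\gamma\sqrt\varepsilon\ge W(1+\varepsilon,0)$.

Conversely, $F$ is continuous on the compact set $\{0\le A\le CI\}$. Given $\eta>0$, finitely many controls therefore attain $F$ to within $\eta$ on that set. By Taylor's formula,
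$$T_hW(\theta,\cdot)\le W(\theta+h,\cdot)+2\eta h$$
for small $h$, uniformly for $\varepsilon\le\theta\le1+\varepsilon$. With (25), this yields $\gamma_1\le W(1+\varepsilon,0)+2\eta$. Letting $\eta$ and $\varepsilon$ tend to zero gives $\gamma_1=W(1,0)=\gamma$. ∎

For $p=2$ we recover the constant $\gamma_2=1/(2\pi)$ of [4, 5]. A numerical evaluation of (24), which no proof uses, gives $x_0\approx1.173$ and $\gamma_1\approx0.340$. This is consistent with the simulations of [15]. The gradient field that is optimal for $p=2$ corresponds to $b=0$, and gives the larger value $1/\sqrt8\approx0.354$.

Every cost of degree $p$ dominates a positive multiple of $|u_1-u_2|^p$. Since $\gamma_1>0$, Jensen's inequality shows that the constant $\kappa(c)$ in Theorem 1 is always positive.

## 7 Conclusion

We have determined the leading-order cost of aligning $N$ random point processes on a planar torus, for homogeneous costs and a large deletion penalty. The data enter through the single number $\tau$, and the cost enters through the control problem (4). In this regime, provided $\tau>0$, the LP relaxation of SES is asymptotically tight and the reported jitter is given by (21). The same theorem gives the limit in the classical planar matching problem for every $p\ge1$.

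We obtain no rate of convergence, and we do not cover a bounded penalty or the case $p=1$ with $N\ge3$. The results concern one alignment step with given parameters, so they do not describe the fixed points of the full coordinate descent. For $N\ge3$, the exemplar constant is characterized by (4) and bounded by (22), but we have no closed form for it.

## References

[1] J. Dauwels, T. Weber, F. Vialatte, T. Musha, and A. Cichocki, "Quantifying statistical interdependence, Part III: $n>2$ multi-dimensional point processes," preprint, 2009.

[2] J. Dauwels et al., "Quantifying statistical interdependence by message passing on graphs," Parts I and II, *Neural Computation* 21, 2009.

[3] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica* 4:259–264, 1984.

[4] S. Caracciolo, C. Lucibello, G. Parisi, and G. Sicuro, "Scaling hypothesis for the Euclidean bipartite matching problem," *Phys. Rev. E* 90:012118, 2014.

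[5] L. Ambrosio, F. Stra, and D. Trevisan, "A PDE approach to a 2-dimensional matching problem," *Probab. Theory Related Fields* 173:433–477, 2019.

[6] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[7] L. Ambrosio, F. Vitillaro, and D. Trevisan, "Sharp PDE estimates for random two-dimensional bipartite matching with power cost function," preprint, 2024.

[8] M. Goldman and D. Trevisan, "Convergence of asymptotic costs for random Euclidean matching problems," *Probab. Math. Phys.* 2, 2021.

[9] F. Otto, M. Palmieri, and C. Wagner, "On minimizing curves in a Brownian potential," preprint, 2025.

[10] T. L. H. Wee, K. Y. Yang, Z. Fan, and C. Mao, "Geometric planted matchings in high dimensions: The power of multiple views," arXiv:2607.09026, 2026.

[11] S. Petermichl and A. Volberg, "Heating of the Ahlfors–Beurling operator: weakly quasiregular maps on the plane are quasiregular," *Duke Math. J.* 112:281–305, 2002.

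[12] G. W. Milton, *The Theory of Composites*, Cambridge University Press, 2002.

[13] M. Ledoux, "On optimal matching of Gaussian samples," *Zap. Nauchn. Sem. POMI* 457:226–264, 2017.

[14] A. Figalli and N. Gigli, "A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions," *J. Math. Pures Appl.* 94:107–130, 2010.

[15] J. Houdayer, J. H. Boutet de Monvel, and O. C. Martin, "Comparing mean field and Euclidean matching problems," *Eur. Phys. J. B* 6:383–393, 1998.
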